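# A Cycle Formula for First-Order Quickest Change Detection, and When Structure Alone Suffices in Zero-Field Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lorden's quickest change detection problem for full-support laws on a finite alphabet, when the pair of pre-change and post-change laws is only known to lie in a given set. The set is arbitrary, and the decision-maker may be limited to an actively chosen part of each sample. We determine the whole first-order trade-off between delay and false alarms: a specification is achievable if and only if it satisfies one inequality for each finite cycle of instances. This gives an exact formula for the best efficiency relative to an oracle who knows both laws.

We apply the formula to zero-field Ising models with a known graph, known signs, and unknown weights of magnitude in $[a,b]$, where $0<a<b$. A new edge has an unknown weight of either sign. With full observation, the oracle can be matched in exactly two cases: every candidate change joins two components, or the only candidate is the loss of one bridge. If any one of $m$ edges may disappear, the best efficiency has order $(a/b)^{2-2/m}$, with constants that depend only on the maximum degree times $b$. On forests we find the sharp constants as $a\to0$ and as $m\to\infty$. This closes the gap for edge deletion left open in Lin's thesis.

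**Keywords:** Quickest change detection, Ising models, instance optimality, active sampling

## Denotation

| Symbol | Meaning |
|---|---|
| $P$, $Q$ | Pre-change and post-change laws |
| $\Gamma$ | Set of possible pairs $(P,Q)$, with projections $\mathcal P$ and $\mathcal Q$ |
| $D$, $D_{\mathcal A}$ | KL-divergence, and its largest value visible through one sampling action |
| $C$ | Scale of the stopping threshold |
| $\eta$ | Best guaranteed efficiency |
| $\psi(x)$ | $\log\cosh x$ (all logarithms are natural) |

# Chapter 1 Introduction

An operator of a network often knows which entities interact without knowing how strongly. When a link appears or fails, the other links keep their strengths. The laws before and after the change are then both unknown, but they are tied together. We ask how much detection speed this lack of knowledge costs.

Lin [1] posed the question for Ising models. For new edges that join the trees of a forest, the thesis shows that the graph alone suffices to match the oracle to first order. For a deleted edge, its guarantee is governed by the weakest edge of the forest, whereas its converse is governed by the deleted edge. Three of its closing questions are the following. For which models does structure suffice? Can the gap for edge deletion be closed? What happens under active sampling, possibly with sensors that can only move to neighboring nodes?

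These questions need a converse that compares many instances at once. Lorden's delay depends only on the post-change law, and the run length to false alarm depends only on the pre-change law. We may therefore take several instances and pair each post-change law with the pre-change law of the *next* instance. Each such cycle gives a constraint. We prove that there are no other first-order constraints. Specifically:

1. In Chapter 3 we treat an arbitrary set of pairs of full-support laws on a finite alphabet, with or without sampling constraints. The best efficiency is
$$\eta=\inf_{n\ge1}\ \inf_{(P_1,Q_1),\dots,(P_n,Q_n)\in\Gamma}\left(\prod_{i=1}^n\frac{D_{\mathcal A}(Q_i\|P_{i+1})}{D(Q_i\|P_i)}\right)^{1/n},\qquad P_{n+1}=P_1. \tag{1.1}$$

2. In Chapter 4 we evaluate (1.1) for a new edge in any zero-field model, under full observation and in the limit of a weak new weight. If the edge closes a triangle in a forest, the limit is $1/\cosh 2b$.

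3. In Chapter 5 we find the order of (1.1) for edge deletion on bounded-degree graphs, with no high-temperature assumption, and its sharp asymptotics on forests. We then determine, for every graph, which sets of candidate single-edge changes allow $\eta=1$.

## 1.1 Contribution

The closest general result is due to Mei [3]. For compact, disjoint parameter sets and full observation, he lets the threshold depend on the pre-change parameter. He observes that a procedure cannot in general be efficient at all pairs, and adopts a weaker notion of optimality. We use his idea of a threshold profile. Our contribution is to determine exactly what can be achieved on a prescribed set of pairs. We need no compactness or continuity, and we allow active sampling.

For Ising models, the answer is largely negative. The two situations in which structure suffices are, in essence, those already found in [1] and [3], and we show that there are no others. For deletion from a forest, the guarantee of [1] can be improved by an unbounded factor as $a\to0$ with $m\ge2$ fixed. It becomes minimax optimal as $m\to\infty$ with $a,b$ fixed.

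All results are first order: the threshold tends to infinity with the network and the instance fixed. Limits in $a$, $m$ or the new weight are taken afterwards. We make no claim about computational cost.

# Chapter 2 Backgrounds

## 2.1 Quickest Change Detection (QCD)

Independent samples take values in a finite set $\mathcal X$. They have law $P$ before an unknown time $\nu$ and law $Q$ from time $\nu$ on. All laws have full support.

**Definition 2.1.1 (Sampling scheme).** A sampling scheme is a finite set $\mathcal A$ of functions on $\mathcal X$, called actions, together with a connected graph on $\mathcal A$. At each time the decision-maker repeats the last action or moves to an adjacent one, and sees only the value of that action on the current sample. Writing $P_S$ for the law of action $S$ under $P$, we put
$$D_{\mathcal A}(Q\|P)=\max_{S\in\mathcal A}D(Q_S\|P_S)\le D(Q\|P).$$

In a network, an action reads a set of nodes. The graph on $\mathcal A$ can express that sensors walk along edges. *Full observation* is the scheme whose only action is the identity.

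A procedure $T$ consists of a causal, possibly randomized, choice of actions and a stopping time. Let $\mathcal F_t$ denote its history.

**Definition 2.1.2 (Lorden's criteria [2]).**
$$\mathbf{WADD}_Q(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad \mathbf{ARL2FA}_P(T)=\mathbb E_P[T].$$

The first quantity does not depend on $P$. Indeed, all full-support laws allow the same histories, and the future given a history depends only on $Q$.

### 2.1.1 Composite QCD

With known $P$ and full observation, the best limiting value of $\log\mathbf{ARL2FA}/\mathbf{WADD}$ is $D(Q\|P)$ [2]. Active sampling with known $P$ is studied in [5, 6].

With both laws unknown, one line of work imposes the same false alarm constraint on every $P$. This leads to least favorable laws [4], or to the rate $\inf_PD(Q\|P)$ [7]. A second line learns $P$ from a long pre-change segment and evaluates the delay given such a segment [8]. Whether a change is detectable at all is characterized in [9]. These results do not say whether Lorden's bound can be met simultaneously on a given set of pairs.

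## 2.2 Ising Models

Let $G=(\mathcal V,\mathcal E)$ be a finite simple graph, and write $x_f=x_ux_v$ for $f=\{u,v\}$. The zero-field Ising model on $\{-1,+1\}^{\mathcal V}$ is
$$P_\theta(\mathbf x)=\exp\Big\{\sum_{f\in\mathcal E}\theta_fx_f-A(\theta)\Big\}.$$

**Fact 2.2.1.** By Taylor's formula,
$$D(P_\lambda\|P_\theta)=A(\theta)-A(\lambda)-\nabla A(\lambda)\cdot(\theta-\lambda)=\int_0^1(1-s)\operatorname{Var}_{\lambda+s(\theta-\lambda)}\Big(\sum_f(\theta_f-\lambda_f)x_f\Big)ds.$$
In particular, $D(P_\lambda\|P_\theta)\le\frac12\|\theta-\lambda\|_1^2$.

**Fact 2.2.2.** The divergence between single spins with fields $x$ and $y$ is
$$K(x,y)=\psi(y)-\psi(x)-(y-x)\tanh x.$$
We have $K(0,y)=\psi(y)$, and $K(x,y)\ge\frac12(x-y)^2\operatorname{sech}^2w$ when $|x|,|y|\le w$. On a forest the variables $x_f$ are independent with means $\tanh\theta_f$, and $D(P_\lambda\|P_\theta)=\sum_fK(\lambda_f,\theta_f)$.

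**Fact 2.2.3.** Let $u\ne v$. If they lie in different components, then $(x_u,x_v)$ is uniform. Otherwise $\mathbb E_\theta[x_ux_v]$ is not constant on any open set of weights.

For the second statement, note that this function is real-analytic on $\mathbb R^{\mathcal E}$. It vanishes at $\theta=0$, and it does not vanish when the support of $\theta$ is a path from $u$ to $v$.

# Chapter 3 QCD for an Arbitrary Set of Changes

## 3.1 Problem Setting

The decision-maker knows a nonempty set $\Gamma$ of pairs $(P,Q)$ with $P\neq Q$, and knows that the true pair belongs to it. A sampling scheme is fixed.

**Definition 3.1.1 (Achievable rate).** A function $r:\Gamma\to(0,\infty)$ is achievable if one family of procedures $(T_C)$ has the following properties at every $(P,Q)\in\Gamma$. The delay is finite for large $C$, $\mathbf{ARL2FA}_P(T_C)\to\infty$, and
$$\liminf_{C\to\infty}\frac{\log\mathbf{ARL2FA}_P(T_C)}{\mathbf{WADD}_Q(T_C)}\ge r(P,Q).$$

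**Definition 3.1.2 (Efficiency).** The efficiency $\eta$ is the supremum of the $c>0$ for which $r(P,Q)=c\,D(Q\|P)$ is achievable. It is zero if there is no such $c$.

Achievability of $r=D$ is first-order instance opt imality. As in [1, Section 4.2] and [3], the false alarm level may depend on $P$. At each instance, the procedure is compared with an oracle having the same false alarm level.

**Definition 3.1.3 (Cycle condition).** The function $r$ satisfies the cycle condition if, for all $n\ge1$ and $(P_1,Q_1),\dots,(P_n,Q_n)\in\Gamma$,
$$\prod_{i=1}^nr(P_i,Q_i)\le\prod_{i=1}^nD_{\mathcal A}(Q_i\|P_{i+1}),\qquad P_{n+1}=P_1. \tag{3.1}$$

## 3.2 Proposed Algorithm

The algorithm takes as input a *profile*. This is a function $p:\mathcal P\to(0,\infty)$ such that
$$h(Q):=\sup_{P\in\mathcal P}\frac{p(P)}{D_{\mathcal A}(Q\|P)}<\infty\quad\text{for every }Q\in\mathcal Q.$$

Put $n_0=\lceil C^{1/2}\rceil$, $n_1=\lceil C^{3/4}\rceil$ and $\delta=C^{-1/10}$. A *sweep* visits every action and takes $n_0$ observations with it. Observations made while traveling are discarded.

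1. **Training.** Make one sweep, obtaining empirical laws $\hat P_S$. Let $\mathcal B$ consist of the $P\in\mathcal P$ with $\min_xP(x)\ge\delta$ and $\|P_S-\hat P_S\|_\infty\le\delta^2$ for all $S$. If $\mathcal B$ is empty, stop. Otherwise choose $P^\circ\in\mathcal B$ with $p(P^\circ)\ge\sup_{\mathcal B}p-1/C$.

2. **Round $j$.** Make a fresh sweep, obtaining empirical laws $\hat Q_S$. Move to an action $S$ that maximizes $D(\hat Q_S\|P^\circ_S)$. Take $n_1$ observations $y_i$ with it, and form
$$Z_j=\sum_{i=1}^{n_1}\Big(\log\frac{\hat Q_S(y_i)}{P^\circ_S(y_i)}-2\delta\Big)\in[-\infty,\infty).$$

3. **Stopping.** Let $W_0=0$ and $W_j=\max(W_{j-1},0)+Z_j$. Stop after the first round in which
$$W_j\ge H:=Cp(P^\circ)-C/\log C.$$

The supremum in step 1 is finite, since $p\le h(Q)\log(1/\delta)$ on $\mathcal B$ for any $Q\in\mathcal Q$. Choosing an action from a preliminary estimate goes back to Chernoff [10]. CuSum with a predictable plug-in estimate is used, for example, in [5].

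## 3.3 Important Property

The cycle condition produces a suitable profile. The construction is Rockafellar's chain argument for cyclically monotone sets [11], in its form for general costs [12].

**Lemma 3.3.1.** *If $r$ satisfies the cycle condition, there is $p:\mathcal P\to(0,\infty)$ such that*
$$r(P,Q)\,\frac{p(P')}{p(P)}\le D_{\mathcal A}(Q\|P')\quad\text{for all }(P,Q)\in\Gamma,\ P'\in\mathcal P. \tag{3.2}$$
*Any positive function satisfying (3.2) is a profile, and $p(P)/h(Q)\ge r(P,Q)$ on $\Gamma$.*

*Proof.* Fix $(P_1,Q_1)\in\Gamma$. Define
$$p(P')=\inf\prod_{i=1}^n\frac{D_{\mathcal A}(Q_i\|P_{i+1})}{r(P_i,Q_i)}.$$
The infimum is over $n\ge1$ and $(P_2,Q_2),\dots,(P_n,Q_n)\in\Gamma$, with $P_{n+1}=P'$. Taking $n=1$ shows that it is finite. The cycle condition gives $p(P_1)\ge1$.

Appending $(P,Q)$ to a chain that ends at $P$ gives
$$p(P')\le p(P)\,D_{\mathcal A}(Q\|P')/r(P,Q).$$
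The choice $P'=P_1$ shows that $p(P)>0$, and (3.2) follows. Finally, (3.2) says exactly that $h(Q)\le p(P)/r(P,Q)$. ∎

## 3.4 Performance of Proposed Algorithm

**Theorem 3.4.1.** *For every profile $p$ and all fixed $P\in\mathcal P$ and $Q\in\mathcal Q$, as $C\to\infty$,*
$$\mathbf{WADD}_Q(T_C)\le(1+o(1))\,Ch(Q),\qquad\log\mathbf{ARL2FA}_P(T_C)\ge(1-o(1))\,Cp(P).$$

*Proof.* **Proof for WADD.** Training takes $O(n_0)$ steps, and a round takes at most $(1+o(1))n_1$ steps. Fix any history before the change. Within $O(n_1)$ further steps, the procedure has either stopped or begun a new round with some $P^\circ$. This $P^\circ$ may be unrelated to the true pre-change law, so all estimates below are uniform in $P^\circ$.

Call a post-change round *good* if each of its empirical laws is within $\delta^2$ of the corresponding $Q_S$ in sup norm. This includes the empirical law of its last $n_1$ observations. By Hoeffding's inequality, a round fails to be good with conditional probability $O(e^{-2C^{1/10}})$.

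The probabilities $Q_S(y)$ are bounded below, and $|\log P^\circ_S(y)|\le\log(1/\delta)$. In a good round, replacing empirical laws by $Q_S$ therefore changes each divergence, and also $Z_j/n_1$, by $O(\delta^2\log C)$. Hence, for large $C$,
$$Z_j\ge n_1\big(D_{\mathcal A}(Q\|P^\circ)-3\delta\big).$$

Let $N=\lceil Ch(Q)/n_1\rceil$. The scores of $N$ consecutive good rounds sum to at least
$$Ch(Q)D_{\mathcal A}(Q\|P^\circ)-3\delta Nn_1\ge Cp(P^\circ)-O(C^{9/10})\ge H.$$
Thus each block of $N$ rounds causes a stop with conditional probability $1-o(1)$. The expected delay is at most $O(n_1)+(1+o(1))Nn_1$.

**Proof for ARL2FA.** Under $P$, the event $\{P\in\mathcal B\}$ has probability tending to one. Condition on a training outcome in this event. Then $p(P^\circ)\ge p(P)-1/C$, and
$$P_S\le P^\circ_S+2\delta^2\le e^{2\delta}P^\circ_S.$$
It follows that $e^{Z_j}$ has conditional mean at most one, given the earlier rounds and the sweep of round $j$.

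Put $R_0=0$ and $R_j=(1+R_{j-1})e^{Z_j}$. Then $R_j-j$ is a supermartingale, and $R_j\ge e^{W_j}$ for $j\ge1$. Let $J$ be the stopping round. If $\mathbb EJ<\infty$, optional stopping and Fatou's lemma give $\mathbb EJ\ge\mathbb ER_J\ge e^H$. Consequently
$$\mathbf{ARL2FA}_P(T_C)\ge(1-o(1))\exp\{Cp(P)-1-C/\log C\}.\qquad∎$$

The next lemma is Lorden's converse in its controlled form [2, 5]. We include a proof because we apply it to pairs outside $\Gamma$.

**Lemma 3.4.1.** *Let $P,Q$ be any full-support laws. If $\mathbf{WADD}_Q(T)$ is finite, so is $\mathbf{ARL2FA}_P(T)$. If a family has finite delays and $\mathbf{ARL2FA}_P(T_C)\to\infty$, then*
$$\limsup_{C\to\infty}\frac{\log\mathbf{ARL2FA}_P(T_C)}{\mathbf{WADD}_Q(T_C)}\le D_{\mathcal A}(Q\|P).$$

*Proof.* Write $d=D_{\mathcal A}(Q\|P)$, and let $B$ bound every $|\log(Q_S/P_S)|$. Fix $\varepsilon\in(0,1)$ and put
$$L=\big\lceil\max\{(1+\varepsilon)\mathbf{WADD}_Q(T),\ 4B^2/\varepsilon^3\}\big\rceil.$$

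Condition on a history at time $t$ with $T>t$, and suppose the later samples have law $Q$. By Markov's inequality, $T\le t+L$ with probability at least $\varepsilon/2$.

Let $\Lambda$ be the log-likelihood ratio of the next $L$ observations, repeating the last action after stopping. Its increments have conditional mean at most $d$ and conditional variance at most $B^2$. By Chebyshev's inequality, $\Lambda>L(d+\varepsilon)$ with probability at most $\varepsilon/4$. A change of measure gives
$$\mathbb P_P(T\le t+L\mid\mathcal F_t)\ge\tfrac\varepsilon4\,e^{-L(d+\varepsilon)}\quad\text{on }\{T>t\}. \tag{3.3}$$

Applying (3.3) at $t=0,L,2L,\dots$ yields $\mathbf{ARL2FA}_P(T)\le(4L/\varepsilon)e^{L(d+\varepsilon)}$. So the delay diverges if the run length does, and the upper limit is at most $(1+\varepsilon)(d+\varepsilon)$. Let $\varepsilon\to0$. ∎

**Theorem 3.4.2 (Main theorem).** *For any nonempty set $\Gamma$ of pairs of distinct full-support laws on a finite alphabet, and any sampling scheme, $r$ is achievable if and only if it satisfies the cycle condition. In particular, $\eta$ is given by (1.1), and it is attained whenever it is positive.*

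*Proof.* Sufficiency follows from Lemma 3.3.1 and Theorem 3.4.1.

For necessity, let $(T_C)$ achieve $r$ and fix a cycle. For large $C$, all the quantities below are positive and finite, and
$$\prod_{i=1}^n\frac{\log\mathbf{ARL2FA}_{P_i}(T_C)}{\mathbf{WADD}_{Q_i}(T_C)}=\prod_{i=1}^n\frac{\log\mathbf{ARL2FA}_{P_{i+1}}(T_C)}{\mathbf{WADD}_{Q_i}(T_C)}.$$
Bound the left side by Definition 3.1.1 and the right side by Lemma 3.4.1. This gives (3.1). Taking $r=cD$ gives (1.1). ∎

We will use the theorem in two ways. Any cycle bounds $\eta$ from above. Any positive function $p$ with
$$\frac{D_{\mathcal A}(Q\|P')}{D(Q\|P)}\ge c\,\frac{p(P')}{p(P)}\quad\text{for all }(P,Q)\in\Gamma,\ P'\in\mathcal P \tag{3.4}$$
shows that $\eta\ge c$, and the algorithm with profile $p$ has efficiency at least $c$.

## 3.5 Implications

Under full observation, Theorem 3.4.2 says that instance optimality holds exactly when $\Gamma$ is cyclically monotone for the cost $\log D$, in the sense of optimal transport.

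The basic problem with two unknown parameters now has a closed-form answer. Write $d(q\|\pi)$ for the Bernoulli divergence.

**Corollary 3.5.1.** *Suppose a fully observed Bernoulli parameter changes from any $\pi\in[\pi_0,\pi_1]$ to any $q\in[q_0,q_1]$, where $0<\pi_0\le\pi_1<q_0\le q_1<1$. Then*
$$\eta=\sqrt{\frac{d(q_0\|\pi_1)\,d(q_1\|\pi_0)}{d(q_0\|\pi_0)\,d(q_1\|\pi_1)}},$$
*and the profile $p(\pi)=\sqrt{d(q_0\|\pi)\,d(q_1\|\pi)}$ attains it.*

*Proof.* Write the displayed value as $e^{-M/2}$. The cycle $(\pi_0,q_0),(\pi_1,q_1)$ gives $\eta\le e^{-M/2}$.

For the reverse bound, differentiation gives
$$\partial_q\partial_\pi\log d(q\|\pi)=\frac{d(\pi\|q)}{\pi(1-\pi)\,d(q\|\pi)^2}>0.$$
The integral of this derivative over the parameter rectangle is $M$. So $\log[d(q\|\pi')/d(q\|\pi)]$ is monotone in $q$, and its values at $q_0$ and $q_1$ differ by at most $M$. It therefore lies within $M/2$ of their average, which is $\log[p(\pi')/p(\pi)]$. This is (3.4). ∎

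The rectangle argument is familiar from approximation by sums of univariate functions [13].

One might suspect that the loss in (1.1) arises only from the improbable histories in Lorden's criterion. It persists without them if false alarms are controlled at every horizon.

**Proposition 3.5.1.** *Assume full observation. Theorem 3.4.2 remains true if $\mathbf{ARL2FA}_P(T)$ is replaced by $\inf_{t\ge1}t/\mathbb P_P(T\le t)$ and, at the same time, $\mathbf{WADD}_Q(T)$ is replaced by the mean delay $\mathbb E_Q[T]$ for a change at time one.*

*Proof.* For necessity, use (3.3) only at $t=0$, with $\mathbb E_Q[T]$ in the definition of $L$.

For sufficiency, take $p$ from Lemma 3.3.1 and use a rule of Mei's type. Stop when, for some $n\le C^2$, the empirical law $\hat F$ of the last $n$ samples satisfies
$$nD(\hat F\|P)\ge Cp(P)-C^{3/4}\quad\text{for all }P\in\mathcal P.$$
The method of types gives $\mathbb P_P(nD(\hat F\|P)\ge s)\le(n+1)^{|\mathcal X|}e^{-s}$. Hence $\mathbb P_P(T\le t)\le te^{-Cp(P)+o(C)}$.

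Under $Q$, take $n=\lceil(1+\varepsilon)Ch(Q)\rceil$. With probability tending to one, $\|\hat F-Q\|_\infty\le C^{-1/3}$. On this event $\hat F\ge(1-O(C^{-1/3}))Q$, and the two entropies differ by $O(C^{-1/3})$. Since $-\log P\ge0$, we obtain, uniformly in $P$,
$$D(\hat F\|P)\ge(1-O(C^{-1/3}))D(Q\|P)-O(C^{-1/3}).$$
Each block of $n$ samples thus causes a stop with probability $1-o(1)$. Let $\varepsilon\to0$. ∎

# Chapter 4 QCD for Edge Increased in General Ising Models

## 4.1 Problem Setting

From now on, the pre-change law is a zero-field model $P_\theta$ on a known graph $G$. The signs of the weights are known, and their magnitudes are only known to lie in $[a,b]$, where $0<a<b$. Denote this box of weights by $\Theta$.

In this chapter, the change adds one edge from a nonempty set $\mathcal N$ of non-adjacent pairs. Its weight $t$ is unknown, with $0<|t|\le\tau$. The other weights do not change, and observation is full.

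For $g\in\mathcal N$, define the fraction of the variance of $x_g$ that the existing edges do not explain linearly:
$$V_g(\theta)=\min_{\beta\in\mathbb R^{\mathcal E}}\frac{\operatorname{Var}_\theta(x_g-\sum_f\beta_fx_f)}{\operatorname{Var}_\theta(x_g)},\qquad V_*=\min_{g\in\mathcal N,\ \theta\in\Theta}V_g(\theta).$$

## 4.2 Proposed Algorithm and its Performance

We use the algorithm of Section 3.2 with a constant profile.

**Theorem 4.2.1.** *For every graph and every $\tau>0$, we have $\eta\le V_*$. As $\tau\to0$, the constant profile has efficiency at least $V_*-o(1)$. Hence $\eta\to V_*$.*

*Proof.* Let $Q_{\theta,t}$ be the law with the edge $g$ added. The statistics $x_f$, for $f\in\mathcal E\cup\{g\}$, are linearly independent modulo constants. Their covariance matrix is therefore positive definite, and it is smooth in the weights. When $|\theta'-\theta|=O(|t|)$, Fact 2.2.1 gives, uniformly on $\Theta$,
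$$2D(Q_{\theta,t}\|P_{\theta'})=(1+O(|t|))\operatorname{Var}_\theta\Big(tx_g-\sum_f(\theta'_f-\theta_f)x_f\Big). \tag{4.1}$$

**Converse.** Take $\theta$ in the interior of $\Theta$, and let $\beta$ attain $V_g(\theta)$. Consider the cycle
$$(P_\theta,\,Q_{\theta,t}),\qquad(P_{\theta+t\beta},\,Q_{\theta+t\beta,-t}).$$
By (4.1), both ratios in (1.1) tend to $V_g(\theta)$ as $t\to0$. Continuity of $V_g$ gives $\eta\le V_*$.

**Achievability.** For $\tau\le1$, there is $c>0$ with $D(Q_{\theta,t}\|P_{\theta'})\ge c|\theta'-\theta|^2$. Also $D(Q_{\theta,t}\|P_\theta)\le t^2/2$. The left side of (3.4) is thus at least one unless $|\theta'-\theta|=O(|t|)$. In that case (4.1) bounds it below by $(1-O(\tau))V_*$. ∎

**Corollary 4.2.1.** *Let $G$ be a forest, and let the only candidate join two vertices of one tree at distance $d\ge2$. With $s=1/\sinh^2b$,*
$$\lim_{\tau\to0}\eta=1-\frac{ds}{(1+s)^d-1}.$$
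*For $d=2$ this equals $1/\cosh2b$.*

*Proof.* The variable $x_g$ is the product of the independent variables $x_f$ along the path. Put $s_f=1/\sinh^2\theta_f$. Orthogonal projection gives
$$1-V_g(\theta)=\frac{\sum_fs_f}{\prod_f(1+s_f)-1},$$
where $f$ runs over the path.

Fix one path edge. Let $\sigma$ be the sum of the other $s_f$, and $\Pi$ the product of the other $1+s_f$. The derivative of $1/(1-V_g)$ in the fixed variable has the sign of $1-\Pi(1-\sigma)$. This is nonnegative because $\Pi\le e^\sigma$. So $V_g$ is smallest when every $|\theta_f|=b$. ∎

# Chapter 5 QCD for Edge Decreased in General Ising Models

## 5.1 One Edge Decreased on a Bounded-Degree Graph

### 5.1.1 Problem Setting

The pre-change family is that of Section 4.1. The change deletes one unknown edge $e$ from a known set $\mathcal R\subseteq\mathcal E$ of size $m\ge1$. Write $\theta^e$ for $\theta$ with coordinate $e$ set to zero. Let $\Delta$ be the maximum degree of $G$, and put $w=\Delta b$.

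### 5.1.2 Proposed Algorithm

We use the algorithm of Section 3.2 with the geometric mean profile
$$p(\theta)=\prod_{f\in\mathcal R}|\theta_f|^{2/m}.$$
We assume that, for every vertex, some action reads that vertex and all its neighbors. Full observation qualifies. On a connected graph, so does a single walker who reads its current neighborhood.

### 5.1.3 Performance of Algorithm

**Theorem 5.1.1.** *Under these assumptions,*
$$\frac{1}{4\cosh^4w}\Big(\frac ab\Big)^{2-2/m}\le\eta\le3\cosh^2w\,\Big(\frac ab\Big)^{2-2/m}.$$
*The proposed algorithm achieves the lower bound.*

*Proof.* In every model used below, the variance of a spin given all other spins is at least $\operatorname{sech}^2w$. Fact 2.2.1 therefore gives
$$\tfrac12\theta_e^2\operatorname{sech}^2w\le D(P_{\theta^e}\|P_\theta)\le\tfrac12\theta_e^2. \tag{5.1}$$

**Achievability.** Let $\lambda=\theta^e$ and $\theta'\in\Theta$. Let $z=\|\lambda-\theta'\|_\infty$ be attained at the edge $\{u,v\}$, and read $u$ and its neighbors. By the chain rule and Fact 2.2.2,
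$$D_{\mathcal A}(P_\lambda\|P_{\theta'})\ge\tfrac12\operatorname{sech}^2w\ \mathbb E_\lambda\Big(\sum_{j\sim u}(\lambda_{uj}-\theta'_{uj})x_j\Big)^2\ge\tfrac12z^2\operatorname{sech}^4w.$$
The last step conditions on all spins except $x_v$. Local estimates of this kind are standard in structure learning [14].

We have $z\ge|\theta'_e|\ge a$. For $f\ne e$, it follows that $|\theta'_f/\theta_f|\le1+z/a\le2z/a$. Therefore
$$\frac{p(\theta')}{p(\theta)}\le\Big(\frac z{|\theta_e|}\Big)^{2/m}\Big(\frac{2z}a\Big)^{2-2/m}\le\frac{z^2}{\theta_e^2}\Big(\frac{2b}a\Big)^{2-2/m}.$$
Together with (5.1), this proves (3.4) with the stated constant.

**Converse.** List $\mathcal R$ as $e_1,\dots,e_m$. In instance $i$, the edges $e_1,\dots,e_{i-1}$ have magnitude $a$, all other edges have magnitude $b$, and $e_i$ is deleted.

Each denominator in (1.1) is at least $\frac12b^2\operatorname{sech}^2w$. For $i<m$, the laws $Q_i$ and $P_{i+1}$ differ only by one edge of magnitude $a$, so $D(Q_i\|P_{i+1})\le a^2/2$. Fact 2.2.1 gives $D(Q_m\|P_1)\le m^2b^2/2$. The bound follows from $m^{2/m}\le3$. ∎

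Long cycles are essential here. A cycle of length $n$ deletes at most $n$ distinct edges. Applying the lower bound to those edges shows that its value is at least a constant times $(a/b)^{2-2/n}$. No cycle shorter than $m$ gives the correct exponent.

## 5.2 One Edge Decreased on a Forest

### 5.2.1 Problem Setting

Let $G$ be a forest with $m\ge2$ edges, let $\mathcal R=\mathcal E$, and assume full observation. This is the problem of [1, Section 4.2]. After flipping spins, all weights are positive. Put
$$\kappa=\frac{\psi(a)}{\psi(b)},\qquad\ell=\int_a^b\operatorname{sech}x\,dx.$$

The rate guaranteed in [1, Theorem 4.2.2] is $\min_f\psi(\theta_f)$, whereas the oracle rate is $\psi(\theta_e)$. The worst-case efficiency of that guarantee is $\kappa$.

If every deletion must be detected within the same delay budget, the resulting false alarm exponent is already optimal. This follows from Lemma 3.4.1 applied to the weakest edge. It remains to determine what is gained when the delay may depend on the instance. Formula (1.1) gives the exact answer, which we now estimate.

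### 5.2.2 Performance of Algorithm

**Theorem 5.2.1.** *In this setting:*

1. *For all $a<b$ and $m\ge2$, $\ \kappa\le\eta\le m^{1/m}\kappa^{1-1/m}$.*
2. *For fixed $b$ and $m$, as $a\to0$, $\ \eta=(1+o(1))\,m^{1/m}\kappa^{1-1/m}$.*
3. *For fixed $a<b$, as $m\to\infty$, $\ \eta=\kappa+(1+o(1))\dfrac{\ell^2}{2m\,\psi(b)}$.*

*Proof.* Each factor in (1.1) has the form
$$\frac{D(P_{\theta^e}\|P_{\theta'})}{D(P_{\theta^e}\|P_\theta)}=\frac{\psi(\theta'_e)+\sum_{f\ne e}K(\theta_f,\theta'_f)}{\psi(\theta_e)}. \tag{5.2}$$

**Part 1.** Every factor is at least $\kappa$. In the cycle from Theorem 5.1.1, the first $m-1$ factors equal $\kappa$. The last is at most $m$, since $K(a,b)\le\psi(b)$.

**Part 2.** Put $B=(m/\kappa)^{1/m}$ and $\psi_0=\psi(b)/B$. The upper bound of part 1 equals
$$\eta_0:=\psi(a)/\psi_0=mB^{1-m}.$$
We use the profile $p(\theta)=\prod_f\bar\psi(\theta_f)$, where $\bar\psi=\max(\psi/\psi_0,1)$.

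With $\lambda=\theta^e$, define
$$u_f=\frac{\bar\psi(\theta'_f)}{\bar\psi(\lambda_f)}\le B,\qquad U=\sum_fu_f,\qquad N=\frac1{\psi_0}\sum_fK(\lambda_f,\theta'_f)\ge\eta_0.$$
Multiplying (5.2) by $p(\theta)/p(\theta')$ gives at least $N/\prod_fu_f$. By (3.4), it suffices to show that this quantity is at least $(1-2\varepsilon)\eta_0$ for each $\varepsilon\in(0,1/2)$ and all small $a$.

We need two estimates whose constants do not depend on $a$.

First, $K(x,y)\ge\psi(y)-xy$ on $[0,b]^2$, and $\psi(x)$ is comparable to $x^2$ there. So $K(x,y)\ge(1-\varepsilon)\psi(y)-M\psi(x)$ for some $M=M(\varepsilon,b)\ge1$. This implies $(1-\varepsilon)u_f\le K(\lambda_f,\theta'_f)/\psi_0+M$, and hence
$$N\ge(1-\varepsilon)U-mM.$$

Second, $\sqrt\psi$ is Lipschitz. Fact 2.2.2 then gives $\sqrt{u_f}\le1+O(\sqrt N)$. Choose $\gamma=\gamma(\varepsilon,b,m)>0$ such that $N\le\gamma$ implies $\prod_fu_f\le1+\varepsilon$.

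There are three cases.

- If $N\le\gamma$, then $N/\prod_fu_f\ge\eta_0/(1+\varepsilon)$.
- If $U\ge mM/\varepsilon$, then $N\ge(1-2\varepsilon)U$. Also $U/\prod_fu_f\ge mB^{1-m}=\eta_0$, since each $u_f\le B$.
- Otherwise $N/\prod_fu_f\ge\gamma(\varepsilon/M)^m$. This exceeds $\eta_0$ for small $a$, because $\eta_0\to0$.

**Part 3.** Let $g(x)=\int_a^x\operatorname{sech}y\,dy$. On $[a,b]^2$, we have $K(x,y)\ge c\,(g(y)-g(x))^2$ for some $c>0$. Moreover, $K(x,y)=(\frac12+o(1))(g(y)-g(x))^2$ uniformly as $y-x\to0$.

For the upper bound, choose levels $a=a_1<\dots<a_m=b$ equally spaced in $g$. Assign one level to each edge, and delete the edge at level $b$. In the next instance, put that edge at level $a$ and raise every other edge by one level. After $m$ steps we have a cycle, and each of its factors is
$$\frac{\psi(a)+\sum_{j<m}K(a_j,a_{j+1})}{\psi(b)}=\kappa+(1+o(1))\frac{\ell^2}{2m\psi(b)}.$$

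For the lower bound, associate three numbers with each step of a cycle:
$$X=\sum_{f\ne e}K(\theta_f,\theta'_f),\quad Y=\sum_{f\ne e}\big(g(\theta'_f)-g(\theta_f)\big),\quad Z=g(\theta'_e)+\ell-g(\theta_e)\ge0.$$
The increment of $\sum_fg(\theta_f)$ is $Y+Z-\ell$. So $Y+Z$ averages to $\ell$ around the cycle.

We claim that, uniformly over all steps,
$$\psi(a)\log\Big(1+\frac X{\psi(a)}\Big)\ge\frac{\ell Y}m-(1+o(1))\frac{\ell^2}{2m}. \tag{5.3}$$
We may assume that the left side is at most $\ell Y/m$. Since $Y\le m\ell$, this gives $X=O(1)$. Cauchy–Schwarz then gives $Y=O(\sqrt m)$, and hence $X=O(m^{-1/2})$. The left side is therefore at least $\zeta_mX$, where $\zeta_m\to1$.

Write $d_f=g(\theta'_f)-g(\theta_f)$. The quantity $\ell d_f/m-\zeta_mK(\theta_f,\theta'_f)$ is nonpositive unless $d_f=O(1/m)$. In that case, the quadratic approximation of $K$ bounds it by $(1+o(1))\ell^2/(2m^2)$. Summing over $f\ne e$ proves (5.3).

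Now fix $\varepsilon\in(0,1)$. We have
$$\log(\psi(\theta'_e)+X)\ge(1-\varepsilon)\log(\psi(a)+X)+\varepsilon\log\psi(\theta'_e).$$
The derivative of $\log\psi$ with respect to $g$ is at least some $c'>0$ on $[a,b]$. So the logarithm of (5.2) is at least
$$\log\kappa+(1-\varepsilon)\log(1+X/\psi(a))+\varepsilon c'Z.$$
For large $m$, we have $\varepsilon c'\ge\ell/(m\psi(a))$. Apply (5.3) and average around the cycle to obtain
$$\log\eta\ge\log\kappa+(1-\varepsilon-o(1))\frac{\ell^2}{2m\psi(a)}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 5.3 Implications: When Structure Suffices

Let $G$ again be arbitrary, with weights in $\Theta$. The change either adds one edge from $\mathcal N$, with unknown weight $0<|t|\le\tau$, or deletes one edge from $\mathcal R$. Either set may be empty, but not both. Assume that the two endpoints of each candidate can be read together by some action.

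**Theorem 5.3.1.** *A first-order instance optimal procedure exists if and only if one of the following holds:*

1. *$\mathcal R$ is empty, and every pair in $\mathcal N$ joins two different components of $G$.*
2. *$\mathcal N$ is empty, and $\mathcal R$ consists of a single bridge of $G$.*

*In every other case $\eta<1$, even with full observation.*

*Proof.* **Sufficiency.** In case 1, the endpoints of the new edge are uniform under every $P'\in\mathcal P$, by Fact 2.2.3. The likelihood ratio $Q/P$ depends only on those endpoints. Hence $D_{\mathcal A}(Q\|P')\ge D(Q\|P)$, and (3.4) holds with $c=1$ and constant $p$.

In case 2, $D(P_{\theta^e}\|P_\theta)=\psi(\theta_e)$ and $D_{\mathcal A}(P_{\theta^e}\|P_{\theta'})\ge\psi(\theta'_e)$. So (3.4) holds with $c=1$ and $p(\theta)=\psi(\theta_e)$.

**Necessity.** Suppose that $\eta=1$ under full observation. Theorem 3.4.2 and Lemma 3.3.1 provide a profile satisfying (3.2) with $r=D$. Let $F=\log p$.

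Fix one type of change, including the weight $t$ for an addition. Let $Q_\theta$ be the law that it produces from $P_\theta$. Then
$$F(\theta')-F(\theta)\le\log D(Q_\theta\|P_{\theta'})-\log D(Q_\theta\|P_\theta).$$
Locally uniformly, the right side equals $\omega(\theta)\cdot(\theta'-\theta)+O(|\theta'-\theta|^2)$, where
$$\omega_f(\theta)=\frac{\mathbb E_\theta[x_f]-\mathbb E_{Q_\theta}[x_f]}{D(Q_\theta\|P_\theta)}.$$
Exchanging $\theta$ and $\theta'$ gives the matching lower bound. Thus $F$ is smooth in the interior of $\Theta$, with $\nabla F=\omega$. In particular, $\omega$ must be a gradient, and it must be the same for every type of change.

*An addition of $g$ with weight $t$.* Put $\rho(\theta)=\mathbb E_\theta[x_g]$. The ratio of the two partition functions is $\cosh t+\rho\sinh t$, so
$$\omega=-\frac{\sinh t}{(\cosh t+\rho\sinh t)\,D(Q_\theta\|P_\theta)}\,\nabla\rho.$$
The weights $t$ and $-t$ give multiples of $\nabla\rho$ with opposite signs. Hence $\nabla\rho=0$ and $\nabla F=0$. By Fact 2.2.3, $g$ joins different components.

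*A deletion of $e$.* Put $\rho(\theta)=\mathbb E_{\theta^e}[x_e]$, which does not depend on $\theta_e$. Then
$$I(\theta):=D(P_{\theta^e}\|P_\theta)=\log(\cosh\theta_e+\rho\sinh\theta_e)-\rho\theta_e.$$
Differentiating $A(\theta)-A(\theta^e)=I+\rho\theta_e$ gives
$$\omega=\nabla\log I+\frac{\theta_e}I\,\nabla\rho.$$
So $(\theta_e/I)\nabla\rho$ is a gradient. Its $e$-component is zero, so its other components cannot depend on $\theta_e$.

As a function of $\theta_e$, $I$ is strictly convex and vanishes at zero. Therefore
$$\partial_{\theta_e}(\theta_e/I)=(I-\theta_e\partial_{\theta_e}I)/I^2<0.$$
This forces $\nabla\rho=0$. Fact 2.2.3, applied to $G$ without $e$, shows that $e$ is a bridge and $\rho=0$. Consequently $\nabla F=\nabla\log\psi(\theta_e)$.

This last gradient is nonzero and points along coordinate $e$. A deletion is thus incompatible with any addition, and with any other deletion. Only cases 1 and 2 remain. ∎

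# Chapter 6 Conclusion

## 6.1 Summary

For full-support laws on a finite alphabet, the first-order trade-off in Lorden's problem is described completely by cycles of instances. This holds for any set of possible changes and any finite, connected sampling scheme.

For zero-field Ising models with known signs and weights in a box, the description identifies the two cases in which structure suffices. It also gives the order of the loss for edge deletion at bounded degree, its sharp asymptotics on forests, and the limiting loss for a weak new edge.

## 6.2 Future Work

The time spent searching for the changed edge, or walking to it, is of lower order in our analysis. It will matter when the network grows with the threshold. We have also not found a closed form for the forest efficiency at all values of $a$, $b$ and $m$. Finally, we do not know whether reading two nodes at a time, rather than a whole neighborhood, gives an efficiency bounded below independently of the size of a bounded-degree graph.
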